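# BLACK-BOX MINIMIZATION OF MEASURABLE FUNCTIONS: EXACT NOISE CONDITIONS AND A DICHOTOMY OF RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulation reports the performance of a design $x$ only through noisy values

$$Y(x)=f(x)+e(x). \tag{1}$$

We ask what must be assumed about the noise if one rule is to approach the essential infimum of every bounded measurable $f$ on an infinite action set. We answer this for every hypothesis that restricts only the set of noise laws. Observations may be serially dependent, provided independent runs can be started. A convergent rule exists if and only if upper bounds on $f$ can be certified by statistical tests. When the noise laws are only required to lie in a given family, this means that the mean has a consistent upper confidence bound, valid uniformly over the family and over bounded means.

Convergence, when possible at all, can be made fast. For any $g(n)$ growing faster than $\log n$, some rule eventually keeps the expected number of poor decisions below $g(n)$. For any regular $h(n)=o(n/\log^2 n)$, some rule eventually recommends a poor design with probability at most $e^{-h(n)}$. These are asymptotic rates for each fixed problem. For Gaussian noise and a search density on $R^D$, they and the trade-off between them are best possible. No rule converges under the mere existence of means, which answers a question of Devroye and Krzyżak.

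## 1 BACKGROUND AND A CERTIFYING ALGORITHM

### 1.1 A Motivating Question

Yakowitz (1992) tunes a weight in a heuristic for the 8 puzzle by counting the vertices expanded on random boards. The expected count is a step function of the weight, so he turns to a random search that asks nothing of $f$ beyond boundedness and measurability.

The search does ask something of the noise. Sample averages must converge uniformly in $x$, and the guarantees depend on how fast they do so. The expected number of poor decisions among the first $n$ is $O(n^{1/m}\log n)$ under a uniform bound on the $m$th moments, and $O(\log^2 n)$ under generalized Gaussian noise. In the latter case a static off-line design errs with probability roughly $\exp(-\gamma\sqrt n)$.

Such uniformity is hard to check for a heuristic whose running time is occasionally enormous. With finitely many actions it is not needed for convergence, since one can sample the actions in turn and appeal to the law of large numbers. What is needed when there are infinitely many? And how much speed is lost by assuming only that much?

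We show that what is needed is a way of certifying that a point is good, and that no speed is lost relative to Gaussian noise. The main step extracts such certificates from an arbitrary convergent rule, for which no rate is assumed.

### 1.2 Stochastic Minimization under a Noise Hypothesis

Let $p$ be a search distribution on a measurable action space $\mathcal X$.

**Assumption 1** *The space $\mathcal X$ can be partitioned into cells $\mathcal X_0,\mathcal X_1,\dots$, each of positive probability.*

This holds for any density on $R^D$, and for any distribution that charges every positive integer.

**Definition 1** *A **noise law** is the law of a real random sequence $e_1,e_2,\dots$ whose averages $\bar e_n$ tend to $0$ in probability. A **black box** consists of a bounded measurable function $f$ and noise laws $\nu_x$ depending measurably on $x$. A **run** at $x$ is a sequence $Y_j=f(x)+e_j$ with noise law $\nu_x$. We call $f(x)$ the **level** of the run.*

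At each time $n$ a *rule* takes one observation, either by continuing an old run or by starting a new, independent run. The point observed is $x_n$. The rule then recommends a point $\hat x_n$. Its choices may depend measurably on the history and on auxiliary randomization. For i.i.d. noise the division into runs is immaterial, and we have Yakowitz's model.

Let $f_{min}$ be the $p$-essential infimum of $f$. For $d>0$, the off-line error and the on-line loss are

$$\mathrm{Err}_n(d)=P[f(\hat x_n)>f_{min}+d],\qquad \mathrm{Loss}_n(d)=\sum_{v\le n}P[f(x_v)>f_{min}+d]. \tag{2}$$

The rule *converges* on a box if $\mathrm{Err}_n(d)\to0$ for every $d>0$.

**Definition 2** *A **noise hypothesis** is any collection $\mathcal H$ of sets of noise laws. A box is **admissible** if some $\mathcal N\in\mathcal H$ contains all its noise laws. The hypothesis is **solvable** if one rule converges on every admissible box.*

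For example, the condition $\sup_xE|e(x)|^m<\infty$ on i.i.d. noise is a noise hypothesis, with one set $\mathcal N$ for each value of the unknown bound. Conditions that tie the noise law to the position $x$ or to the value $f(x)$ are outside our scope.

Call a positive sequence $h$ *regular* if $h$ is nondecreasing, $h(n)/n$ is nonincreasing, and $h(n)\ge\log n$. We shall aim for error $e^{-h(n)}$ and loss $g(n)$, where

$$h(n)=o(n/\log^2n),\qquad g(n)/h(n)\to\infty. \tag{3}$$

### 1.3 Two Components of the Algorithm

**i. Certificates.** For positive integers $r,n$ and rational $c$, let $T(r,n,c)$ be a measurable, possibly randomized test which accepts or rejects a given point $x$. It may use new runs at $x$ and at new points drawn from $p$. Its number of observations must be bounded in terms of $(r,n,c)$. Write $\pi_{r,n,c}(x)$ for the probability of acceptance.

**Definition 3** *The tests **certify** $\mathcal H$ if, for every admissible box and every $\varepsilon>0$, the following hold for all sufficiently large $r$ and $p$-almost every $x$:*

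$$\lim_{n\to\infty}\pi_{r,n,c}(x)=1\quad\text{whenever } c>f(x), \tag{4}$$

$$\sup_n\pi_{r,n,c}(x)\le1/r\quad\text{whenever } c<f(x)-\varepsilon. \tag{5}$$

A true upper bound may take arbitrarily long to be accepted, depending on $x$. Only the protection against false upper bounds is uniform.

**ii. Coin search.** Suppose coins of unknown bias can be drawn independently from a population. The following procedure, COIN$(\alpha,L)$, is a variant of one by Grossman and Moshkovitz (2020). Here $0<\alpha\le1/4$ and $L\ge2$. The constants $K$ and $C$ depend only on $\alpha$ and are chosen in Lemma 2. Put $J=\lceil\log_2L\rceil$ and, for $1\le j\le J$,

$$N_j=K2^j,\qquad \beta_j=\frac\alpha8\Big(\frac1J+\frac1{j^2}\Big),\qquad \tau_j=3\alpha-2\sum_{i\le j}\beta_i\ \ge2\alpha .$$

Draw a coin. At stage $j$, toss it $N_j$ more times, and discard it if the frequency of heads in these tosses is below $\tau_j$. After a discard, begin again with a new coin. Return the first coin to survive stage $J$. If $CL\log^2L$ tosses are exhausted first, return the coin in hand.

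### 1.4 The Search Step and Its Schedule

A *filter* is a triple $(r,n,c)$ with $n\ge r\ge8$ and $c$ rational. Fix an enumeration of the filters. For $Z$ drawn from $p$, let $\bar Y_n(Z)$ be the average of a run of length $n$ at $Z$. Attach to each filter the numbers

$$u=E\,\pi_{r,n,c}(Z),\qquad w=P[\bar Y_n(Z)<c-1/r]. \tag{6}$$

We seek a threshold $c$ that some points can be certified to meet, but that few points even appear to beat. Steps 1–3 constitute SEARCH$(b,L)$.

1. For each of the first $b$ filters, estimate each of $u$ and $w$ by the success frequency in $\lceil r^2(L+\log 8b)/2\rceil$ independent trials.
2. Retain the filters whose estimates satisfy $\hat u\ge5/r$ and $\hat w\le9/r$. Select a retained filter with the largest $r$. If there is none, return a point drawn from $p$.
3. Regard a point drawn from $p$ as a coin, which shows heads when the selected test $T(r,n,c)$ accepts it. Return the point found by COIN$(1/r,L+1)$.

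The complete rule repeats this search. Let $t_k$ be the first $n$ with $h(n)\ge2^k$. At time $t_k$, begin SEARCH$(b_k,2^{k+3})$, where $b_k\uparrow\infty$ slowly, as specified in §3.2. Recommend its output during $t_{k+1}\le n<t_{k+2}$. Whenever no search is in progress, observe at the current recommendation. The rule may act arbitrarily for finitely many initial values of $k$.

## 2 THEOREMS FOR CONCURRENT LEARNING

### 2.1 Arbitrary Noise Hypotheses

**Theorem 1** *Under Assumption 1, the following are equivalent for every noise hypothesis $\mathcal H$.*

*(a) $\mathcal H$ is solvable.*

*(b) Some family of tests certifies $\mathcal H$.*

*(c) For every regular $h$ and every $g$ satisfying (3), there is a rule such that, on every admissible box and for every $d>0$,*

$$\mathrm{Err}_n(d)\le e^{-h(n)}\quad\text{and}\quad \mathrm{Loss}_n(d)\le g(n)\qquad\text{for all large } n. \tag{7}$$

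*The implication from (b) to (c) does not need Assumption 1.*

The proof is in §3. The rule is told neither $d$, nor $f_{min}$, nor a horizon. The time from which (7) holds depends on the box and on $d$.

Taking $h(n)=1+\log n$ gives a dichotomy. Either every growth rate faster than $\log n$ is attainable for the loss, or every rule has $\limsup \mathrm{Loss}_n(d)/n>0$ for some admissible box and some $d$. Indeed, a rule whose loss is always $o(n)$ becomes convergent if it recommends a uniformly chosen past action.

The next corollary gives one set of tests that covers the customary hypotheses.

**Corollary 1** *Conclusion (c) holds under the hypothesis that, for every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\ \sup_xP[\bar e_n(x)<-\varepsilon]<1. \tag{8}$$

*This includes:*

- *noise whose averages tend to $0$ in probability uniformly in $x$, at an unknown rate;*
- *i.i.d. symmetric integrable noise, of arbitrary scale at each point;*
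- *i.i.d. zero-mean noise whose positive parts are uniformly integrable.*

**Proof:** Let $T(r,n,c)$ accept $x$ if $r$ independent runs at $x$, each of length $n+r$, all have averages below $c$. Then (4) holds. By (8), there is a $\gamma>0$ for which the probability in (5) is at most $(1-\gamma)^r\le1/r$ when $r$ is large.

The first two examples plainly satisfy (8). For the third, choose $t>0$ with $E(e(x)-t)^+\le\varepsilon/2$ for all $x$. The average of the variables $(t-e_j)^+$ is at least $t-\bar e_n$ and has mean at most $t+\varepsilon/2$. Markov's inequality gives

$$P[\bar e_n<-\varepsilon]\le\frac{t+\varepsilon/2}{t+\varepsilon}<1.$$

**End of Proof**

Thus both of Yakowitz's on-line rates can be replaced by, for instance, $\log n\,\log\log n$. A single rule achieves this for all moment orders $m>1$.

### 2.2 A Given Family of Noise Laws

When $\mathcal H$ has a single member, solvability reduces to a question about estimation at one point.

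**Theorem 2** *Let Assumption 1 hold and let $\mathcal N$ be a nonempty set of noise laws. The hypothesis $\{\mathcal N\}$ is solvable if and only if, for every $R>0$, there are estimators $U_n$ with the following properties. Each $U_n$ is computed, possibly with randomization, from boundedly many observations of independent runs at one point. For every level $\theta\in[-R,R]$ and noise law $\nu\in\mathcal N$,*

$$U_n\to\theta\ \text{ in probability},\qquad\text{and}\qquad \sup_{|\theta|\le R,\ \nu\in\mathcal N}P_{\theta,\nu}[U_n<\theta]\to0. \tag{9}$$

The proof is in §3.3.

**Corollary 2** *Let Assumption 1 hold.*

*(i) Let $\Phi\ge0$ be continuous, with $\Phi(0)=0$. The hypothesis of i.i.d. zero-mean noise with $E\,\Phi(e(x))\le1$ for all $x$ is solvable if and only if $\Phi(t)/t\to\infty$ as $t\to+\infty$.*

*(ii) Suppose it is assumed only that, at each $x$, the noise is a function of an irreducible Markov chain with at most two states and a fixed initial state, is bounded by $1$, and has stationary mean $0$. This hypothesis is not solvable.*

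**Proof:** If $\Phi(t)/t\to\infty$, the positive parts are uniformly integrable and Corollary 1 applies.

For the negative statements, note that both families contain the zero noise. Suppose a family also provides run laws $Q_k$, all of level $\varepsilon\in(0,1]$, under which any fixed number of observations all equal $0$ with probability tending to $1$ as $k\to\infty$. For fixed $n$, the probability of $\{U_n<\varepsilon\}$ under $Q_k$ then tends to its probability under identically zero output. The latter tends to $1$ with $n$ if $U_n$ is consistent. So (9) fails with $R=1$.

In (i), suppose $\Phi(s_k)\le C_0s_k$ along some sequence $s_k\to\infty$. Let the noise equal $s_k$ with probability $\varepsilon/(s_k+\varepsilon)$, and $-\varepsilon$ otherwise. Its mean is $0$, and $E\,\Phi(e)\le C_0\varepsilon+\Phi(-\varepsilon)\le1$ for small $\varepsilon$. At level $\varepsilon$ this gives the required $Q_k$.

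In (ii), let the output start at $0$ and switch between $0$ and $1$ with probability $1/k$ at each step. Its level is $1/2$.

**End of Proof**

Devroye and Krzyżak (2002) ask whether one search algorithm on the integers can converge when nothing is assumed about the observations beyond the existence of their means. Taking $\Phi(t)=|t|$ shows that it cannot, even for bounded $f$ and uniformly bounded first absolute moments.

The criterion in (i) ignores the lower tail. Misleadingly low outliers can be overcome with no uniform control on them. The obstacle is a rare, very high cost.

### 2.3 Restricted Objective Functions

Smoothness of $f$ does not remove this obstacle.

**Theorem 3** *Let $p$ be uniform on $[0,1]$. Suppose a rule converges whenever $f$ is infinitely differentiable and the noise is i.i.d. and bounded uniformly in $x$. Then there is a box with $f(x)=x$ on which a subsequence of the recommendations tends in probability to the maximizer $1$. Its noise is i.i.d., takes at most two values at each $x$, and satisfies $\sup_xE|e(x)|\le4$.*

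**Proof:** We construct boxes $M_k$, each with $f(x)=x$ and uniformly bounded noise, and times $n_k$. Let $M_0$ be noiseless and let $n_0=1$.

Given $M_{k-1}$, take $2^kn_{k-1}$ disjoint open subintervals of $(1-1/k,\ 1-1/(k+1))$. One of them, $I_k$, is observed during the first $n_{k-1}$ steps with probability at most $2^{-k}$. Let $\psi_k\ge0$ be smooth, supported in $I_k$, and have maximum $2$.

Subtract $\psi_k$ from the objective function of $M_{k-1}$. The rule converges on the resulting box, so at some time $n_k>n_{k-1}$ it recommends a point of $I_k$ with probability at least $1-2^{-k}$.

Let $M_k$ agree with $M_{k-1}$ off $I_k$. On $I_k$ let its observations be

$$x-\psi_k(x)+\psi_k(x)\,\xi/q,\qquad q=2^{-k}/n_k,$$

with independent Bernoulli$(q)$ variables $\xi$. Their mean is $x$. The chance of meeting $\xi=1$ within $n_k$ steps is at most $2^{-k}$, so under $M_k$ we have $P[\hat x_{n_k}\in I_k]\ge1-2^{1-k}$.

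Let $M$ incorporate all these changes. For $j>k$, the laws of the first $n_k$ steps under $M_{j-1}$ and $M_j$ differ by at most $2^{-j}$ in total variation. They converge to the law under $M$, because the sets $\bigcup_{i>j}I_i$ decrease to the empty set. Hence under $M$ we have $P[\hat x_{n_k}\in I_k]\ge1-3\cdot2^{-k}$.

**End of Proof**

For Gaussian noise, the dichotomy also holds for arbitrary classes of objective functions, with the true infimum as target.

**Corollary 3** *Let the noise be i.i.d. standard Gaussian, and let $\mathcal F$ be any class of bounded measurable functions on any action space. Replace $f_{min}$ in (2) by $\inf f$. If one rule converges for all $f\in\mathcal F$, then conclusion (c) holds on $\mathcal F$.*

**Proof:** Let $p_n$ be the law of that rule's $\hat x_n$ when $f\equiv0$, and set $p=\sum_n2^{-n}p_n$. The law of the first $n$ steps under a bounded $f$ is absolutely continuous with respect to its law under $f\equiv0$. So $p[f\le\inf f+d]>0$ for all $f\in\mathcal F$ and $d>0$. Thus $f_{min}=\inf f$, and Corollary 1 applies with this $p$.

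**End of Proof**

### 2.4 Related Work

Sufficient conditions for the convergence of noisy random search appear in Yakowitz and Fisher (1973), Devroye (1976, 1978) and Andradóttir (2006). We know of no earlier condition on the noise that is both necessary and sufficient.

The on-line rates quoted in §1.1 are from Yakowitz and Lowe (1991). Lai and Yakowitz (1995) obtain nearly logarithmic loss for countably many actions under large-deviation assumptions, and they allow systems that cannot be restarted. For finitely many actions, Ashutosh et al. (2021) show that slightly more than logarithmic regret is the price of not knowing tail parameters. For a reservoir of arms with bounded rewards and a gap below the optimum, de Heide et al. (2021) obtain logarithmic regret when the proportion of optimal arms is known, and show that this knowledge cannot be dropped without cost.

The off-line scale $n/\log^2n$ is due to Grossman and Moshkovitz (2020) and Gong and Sellke (2023), who treat coins. The latter also prove a matching lower bound. Our contribution to this rate is that it is available under every solvable noise hypothesis.

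For bounded rewards, Bubeck, Munos and Stoltz (2011) study the tension between on-line and off-line performance, and Hanneke and Wang (2025) characterize the function classes that can be learned uniformly. Corollary 3 is a counterpart of the latter result for convergence on each fixed problem.

## 3 FROM CONVERGENCE TO CERTIFICATES TO RATES

Since (c) implies (a), Theorem 1 follows from the next two subsections.

### 3.1 A Convergent Rule Yields Certificates

For run laws $P_0,P_1,\dots$, let $[P_0,P_1,\dots]$ be the box that has law $P_i$ throughout cell $\mathcal X_i$. It is admissible if the levels are bounded and the noise laws lie in one member of $\mathcal H$. Its $f_{min}$ is the infimum of the levels. Fix a rule $A$ that converges on every admissible box.

**Lemma 1** *Let $P_0$ and the members of a set $\mathcal Q$ be run laws with noise in a common $\mathcal N\in\mathcal H$. Suppose that the levels in $\mathcal Q$ are bounded and exceed the level of $P_0$ by more than some $d>0$. Then there are $k\ge0$, laws $P_1,\dots,P_k\in\mathcal Q$, and a time $n_0$ such that, for all $Q\in\mathcal Q$ and all $n\ge n_0$, the rule $A$ satisfies*

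$$P[\hat x_n\notin\mathcal X_0]\le1/2\quad\text{on the box }[P_0,\dots,P_k,Q,Q,\dots]. \tag{10}$$

**Proof:** Suppose not. Then for any list $P_0,\dots,P_k$ of this kind, some $Q\in\mathcal Q$ violates (10) at some time $n$ beyond any prescribed one.

On that box, choose $k'>k$ so large that $A$ observes a cell of index greater than $k'$ during its first $n$ steps with probability at most $1/4$. Extend the list to index $k'$ with copies of $Q$. On every box that begins with the extended list, $P[\hat x_n\notin\mathcal X_0]\ge1/4$, since the two histories can be coupled until a later cell is observed.

Start from $P_0$ and repeat with increasing times. The resulting infinite list is an admissible box on which $f>f_{min}+d$ outside $\mathcal X_0$. On it $\mathrm{Err}_n(d)\ge1/4$ infinitely often, a contradiction.

**End of Proof**

The list in Lemma 1 depends on the unknown set $\mathcal N$. We shall therefore assemble candidate lists from randomly drawn points of the real box.

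**Proof that (a) implies (b):** Write $x\oplus a$ for the law of a run at $x$ with the constant $a$ added to each observation. A *template* consists of a positive integer $n_0$ and a finite list $(i_0,a_0),\dots,(i_k,a_k)$ of positive integers $i_l$ and rationals $a_l$. Enumerate the templates.

Given a template, an integer $n$, a threshold $c$ and a point $x$, the *elementary test* is as follows.

1. Draw $z_1,\dots,z_I$ independently from $p$, where $I=\max_l i_l$, and put $P_l=z_{i_l}\oplus a_l$.
2. Take a run of length $n_0+n$ from $P_0$. Accept if its average is negative.
3. Otherwise simulate $A$ for $n_0+n$ steps on $[P_0,\dots,P_k,Q,Q,\dots]$, where $Q=x\oplus(-c)$. Accept if its last recommendation lies outside $\mathcal X_0$, and reject if not.

Each run requested by $A$ is supplied by shifting a new run of the real box. The simulated box is admissible whenever the real one is.

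*True bounds are accepted.* Suppose $c>f(x)$, and condition on $z_1,\dots,z_I$. If $P_0$ has negative level, Step 2 accepts with probability tending to $1$. Otherwise $P_0$ has a strictly higher level than $Q$, and Step 3 accepts with probability tending to $1$ because $A$ converges. By dominated convergence, each elementary test accepts with probability tending to $1$ as $n\to\infty$.

*Some template resists false bounds.* Fix an admissible box and $\varepsilon>0$. We claim that there are a template and a $\gamma>0$ such that, for almost every $x$, every $n$ and every rational $c$,

$$\varepsilon<f(x)-c\le\varepsilon+1\quad\Longrightarrow\quad P[\text{the elementary test rejects}]\ge\gamma. \tag{11}$$

For a template and points $z=(z_1,\dots,z_I)$, let $B(z)$ be the set of $x$ such that (10) holds for all $n\ge n_0$ and all $Q=x\oplus a$ with $a$ rational and level in $(\varepsilon,\varepsilon+1]$. This is a countable family of conditions, each jointly measurable in $(z,x)$.

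Now let $z_1,z_2,\dots$ be an infinite i.i.d. sample from $p$. For each realization, choose a rational $a_0$ such that $P_0=z_1\oplus a_0$ has level in $(0,\varepsilon/2)$. Apply Lemma 1 to the set $\mathcal Q$ of all $z_i\oplus a$ with $a$ rational and level in $(\varepsilon,\varepsilon+1]$. It yields a template for which

$$P_0\text{ has positive level, and } z_i\in B(z_1,\dots,z_I)\text{ for every } i. \tag{12}$$

There are only countably many templates, so (12) has positive probability for one of them. Fix that template.

Given $z=(z_1,\dots,z_I)$, the later points are i.i.d., so the probability that all of them lie in $B(z)$ is zero unless $p(B(z))=1$. Therefore the set

$$G=\{z:\ P_0\text{ has positive level and } p(B(z))=1\}$$

has positive probability, say $4\gamma$.

Keeping $G$ and $B$ fixed, increase $n_0$ until, for every run length at least $n_0$, the event that $z\in G$ and Step 2 does not accept has probability at least $2\gamma$. This is possible by dominated convergence. By Fubini's theorem, almost every $x$ belongs to $B(z)$ for almost every $z\in G$. For such $x$, and $c$ as in (11), Step 3 rejects with conditional probability at least $1/2$ on that event. This proves (11).

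*Combining the tests.* Let $T(r,n,c)$ perform $r$ independent elementary tests for each of the first $r$ templates and each threshold $c+j$, where $j$ is an integer with $0\le j\le r+|c|$. It accepts only if all of them accept. The number of these tests does not depend on $n$, so (4) holds.

Suppose $c<f(x)-\varepsilon$ and $r\ge\sup|f|$. Then one of the thresholds satisfies $\varepsilon<f(x)-(c+j)\le\varepsilon+1$. Once the template of (11) is among the first $r$, the acceptance probability is at most $(1-\gamma)^r$ for almost every $x$. This gives (5) for large $r$.

**End of Proof**

### 3.2 Certificates Yield the Rates

**Lemma 2** *The constants $K$ and $C$ can be chosen, depending only on $\alpha$, so that the following holds for all $L\ge2$. If the mean bias in the population is at least $4\alpha$, then COIN$(\alpha,L)$ returns a coin of bias greater than $\alpha$ with probability at least $1-e^{-L}$, and it uses at most $CL$ tosses on average.*

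**Proof:** First ignore the cutoff. We use Hoeffding's inequality repeatedly.

At least a fraction $\alpha$ of the coins have bias at least $3\alpha$. Such a coin fails stage $j$ with probability at most $\exp(-N_j\alpha^2/8)$. For large $K$ these bounds sum to at most $1/2$. Hence a newly drawn coin survives all stages with probability $s\ge\alpha/2$.

A coin of bias at most $\alpha$ passes stage $J$ with probability at most $\exp(-2\alpha^2KL)$. The chance of returning such a coin is thus at most $(2/\alpha)\exp(-2\alpha^2KL)$. Fix $K$ large enough that this is also at most $e^{-L}/2$.

Consider a discard at stage $j\ge2$, and recall that $\tau_{j-1}-\tau_j=2\beta_j$. If the bias is at least $\tau_j+\beta_j$, failing stage $j$ requires a deviation of $\beta_j$. If it is smaller, passing stage $j-1$ requires such a deviation. In either case,

$$P[\text{discard at stage } j]\le\exp(-N_j\beta_j^2)\le\exp\!\big(-N_j\alpha^2(J^{-2}+j^{-4})/64\big).$$

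Let $W$ be the number of tosses of a coin if it is discarded, and $0$ otherwise. A discard at stage $j$ has $W\le2N_j$. So for $0\le\lambda\le\alpha^2/(128J^2)$,

$$E[We^{\lambda W}]\le2N_1e^{2N_1}+\sum_{j=2}^\infty 2K2^j\exp\!\big(-K2^j\alpha^2j^{-4}/64\big)=:C_1<\infty .$$

Take $\lambda=J^{-2}\min\{\alpha^2/128,\ \alpha/(4C_1)\}$. Since $e^y\le1+ye^y$,

$$E[e^{\lambda W};\ \text{discard}]\le1-s+\lambda C_1\le1-s/2.$$

Let $V$ be the total number of tosses spent on discarded coins. Summing over the number of discards gives

$$Ee^{\lambda V}\le\sum_{k\ge0}s(1-s/2)^k=2.$$

Hence $P[V>(L+2)/\lambda]\le e^{-L}/2$. Also $EV\le C_1/s$ by Wald's identity, and the surviving coin takes at most $2N_J\le4KL$ tosses. Since $1/\lambda=O(\log^2L)$, a sufficiently large $C$ gives both assertions.

**End of Proof**

**Lemma 3** *Suppose the tests certify $\mathcal H$. There are nondecreasing constants $\Gamma_b$, independent of the box and of $L\ge2$, such that SEARCH$(b,L)$ uses at most $\Gamma_bL\log^2L$ observations, and at most $\Gamma_bL$ on average. For each admissible box and $d>0$, there is a $b_0$ such that its output $x$ satisfies*

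$$P[f(x)>f_{min}+d]\le e^{-L}\qquad\text{for all } b\ge b_0,\ L\ge2. \tag{13}$$

**Proof:** Call a filter *valid* if $u\ge4/r$ and $w\le10/r$. Call it *strongly valid* if $u\ge6/r$ and $w\le8/r$. By Hoeffding's inequality, all estimates in Step 1 are accurate to within $1/r$, except on an event of probability at most $e^{-L}/2$. Off that event, every retained filter is valid, and every strongly valid filter among the first $b$ is retained.

Only $b$ filters are involved, so Step 1 costs $O(L)$ observations and Step 3 costs $O(L\log^2L)$, with constants depending on $b$. For a valid filter, Lemma 2 bounds the expected cost of Step 3 by $O(L)$. The exceptional event contributes $O(e^{-L}L\log^2L)$. This proves the cost bounds.

*Strongly valid filters exist for every large $r$.* Choose $q$ with $p[f<q]\le7/r\le p[f\le q]$, and a rational $c\in(q,q+1/r)$. By (4), $\liminf_nu\ge p[f<c]\ge7/r$. Since run averages converge in probability at each point,

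$$\limsup_nw\le p[f\le c-1/r]\le7/r.$$

So $(r,n,c)$ is strongly valid for large $n$.

*Valid filters with large $r$ have $c\le f_{min}+d/2$.* Let $\kappa=p[f<f_{min}+d/4]>0$. For all large $n$,

$$P[\bar Y_n(Z)<f_{min}+d/4]\ge\kappa/2.$$

Take $r$ so large that this holds for all $n\ge r$, that $1/r\le d/4$, and that $10/r<\kappa/2$. Then $c>f_{min}+d/2$ would force $w\ge\kappa/2>10/r$, contrary to validity.

Combine this with (5) for $\varepsilon=d/2$. There is an $r_0$ such that, for every valid filter with $r\ge r_0$ and almost every $x$,

$$\pi_{r,n,c}(x)>1/r\quad\Longrightarrow\quad f(x)\le c+d/2\le f_{min}+d. \tag{14}$$

Let $b_0$ be the index of some strongly valid filter with $r\ge r_0$. For $b\ge b_0$, off the exceptional event, Step 2 selects a valid filter with $r\ge r_0$. By Lemma 2, Step 3 then returns a point with $\pi_{r,n,c}(x)>1/r$, except with probability $e^{-L-1}$. This point is one of finitely many draws from $p$, so (14) applies to it almost surely. Adding the two failure probabilities gives (13).

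**End of Proof**

**Proof that (b) implies (c):** Use the schedule of §1.4, with $L_k=2^{k+3}$. Since $h(t_k-1)<2^k$ and $h(n)/n$ is nonincreasing, we have $t_{k+1}\ge2(t_k-1)$ for large $k$. Since $L_k\le8h(t_k)$, condition (3) gives $L_k\log^2L_k=o(t_k)$. We may therefore let $b_k\uparrow\infty$ so slowly that, for all large $k$,

$$\Gamma_{b_k}L_k\log^2L_k\le t_k/2,\qquad 32\,\Gamma_{b_k}\le\inf_{n\ge t_k}g(n)/h(n).$$

This choice does not depend on the box. The first inequality ensures that search $k$ ends before $t_{k+1}$.

For $t_{k+1}\le n<t_{k+2}$ we have $2h(n)<L_k$. Lemma 3 therefore gives

$$\mathrm{Err}_n(d)\le e^{-2h(n)}\le n^{-2}\qquad\text{for all large } n.$$

In particular, the observations taken at recommended points contribute only a bounded amount to the loss. If $t_k\le n<t_{k+1}$, the searches contribute at most

$$\sum_{j\le k}\Gamma_{b_j}2^{j+3}\le16\,\Gamma_{b_k}h(n)\le g(n)/2.$$

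Since $g(n)\to\infty$, (7) follows.

**End of Proof**

### 3.3 The Confidence-Bound Criterion

**Proof of Theorem 2:** Suppose the estimators exist. For each $r$, take those for $R=r$, and choose $n_r$ beyond which the supremum in (9) is at most $1/r$. Let $T(r,n,c)$ accept when $U_{n+n_r}<c$. Then (4) and (5) hold for $r\ge\sup|f|$, and Theorem 1 gives solvability.

Conversely, let $A$ converge under $\{\mathcal N\}$ and fix $R$. For each $j\ge1$, apply Lemma 1 with a $P_0$ of level $0$, taking for $\mathcal Q$ all run laws with noise in $\mathcal N$ and level in $(1/j,\,2R+1]$. The resulting list and time $n_0(j)$ do not depend on the point being examined. Runs from the listed laws can thus be generated by auxiliary randomization.

Let the point $x$ have level $\theta\in[-R,R]$. Consider the pairs $(j,c)$ in which $j\le n$ and $c$ is a multiple of $1/j$ in $[-R-1,R+1]$. For each pair, make $n$ independent simulations of $A$ on the box in (10) with $Q=x\oplus(-c)$, each for $n_0(j)+n$ steps. Endorse the pair if more than three quarters of the final recommendations lie outside $\mathcal X_0$. Let $U_n$ be the least value of $c+1/j$ over the endorsed pairs, or $R$ if there are none.

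By (10) and Hoeffding's inequality, a pair with $c+1/j<\theta$ is endorsed with probability at most $e^{-n/8}$. There are $O(n^2)$ pairs, so $P[U_n<\theta]\to0$ uniformly.

For fixed $j$, the pair with $\theta<c\le\theta+1/j$ makes the level of $Q$ negative. Since $A$ converges, this pair is endorsed with probability tending to $1$. Hence $P[U_n\le\theta+2/j]\to1$ for every $j$, which completes (9).

**End of Proof**

## 4 A THEOREM ON THE BEST POSSIBLE RATES

Neither restriction in (3) can be removed, even when the noise law is known exactly.

**Theorem 4** *Let Assumption 1 hold and let the noise be i.i.d. standard Gaussian.*

*(i) No rule has $\mathrm{Loss}_n(d)=O(\log n)$ for every bounded measurable $f$ and every $d>0$.*

*Suppose next that $h(n)\to\infty$, and that a rule has $\mathrm{Err}_n(d)\le e^{-h(n)}$ for all large $n$, for each such $f$ and $d$. Then:*

*(ii) for some $f$ and $d$, $\mathrm{Loss}_n(d)/h(n)\to\infty$;*

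*(iii) if $\mathcal X$ is a Borel subset of $R^D$ and $p$ has a density, then $h(n)=o(n/\log^2n)$.*

**Proof of (i) and (ii):** Let $f$ be $0$ on $\mathcal X_0$ and $1$ elsewhere, and take $d=1/2$. For $i\ge1$, let $f_i$ be $f$ with its value on $\mathcal X_i$ changed to $-1$. Let $S_i(n)$ be the expected number of the first $n$ observations that fall in $\mathcal X_i$ under $f$.

The Kullback–Leibler divergence between the histories under $f$ and $f_i$ is $2S_i(n)$. So for any event $B$ determined by time $n$,

$$2S_i(n)\ge P_f[B]\log\big(1/P_{f_i}[B]\big)-\log2. \tag{15}$$

For (ii), take $B=\{\hat x_n\in\mathcal X_0\}$. Then $\liminf S_i(n)/h(n)\ge1/2$ for every $i$. Under $f$ we have $\mathrm{Loss}_n(d)=\sum_{i\ge1}S_i(n)$, and (ii) follows.

For (i), suppose such a rule exists, and let $B$ be the event that more than half the observations fall in $\mathcal X_0$. Markov's inequality gives $P_f[B]\to1$ and $P_{f_i}[B]=O(\log n/n)$. The same summation yields $\mathrm{Loss}_n(d)/\log n\to\infty$, a contradiction.

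**Proof of (iii):** We first make the assumed bound uniform over a ball of functions. Then we perturb the center of that ball at random.

*A uniform bound.* Let $\omega$ be $p$ plus the laws of all $x_n$ and $\hat x_n$ under $f\equiv0$, weighted by $2^{-n}$. Its total mass is $3$. Its set $N$ of point masses is countable, so $p(N)=0$. Fix $d>0$, and consider the complete metric space

$$\mathcal F=\{f\in L^1(\omega):\ 0\le f\le2d,\ \ f=2d\text{ on }N\}.$$

If $f_k\to f$ in $\mathcal F$, the likelihood ratios of the first $n$ steps relative to $f\equiv0$ converge in probability. By Scheffé's lemma, the corresponding laws converge in total variation. Also $f_k(\hat x_n)\to f(\hat x_n)$ in probability. Hence

$$\rho_n(f)=P_f[f(\hat x_n)>3d/2]$$

is lower semicontinuous on $\mathcal F$.

Each $f$ in the nonempty open set $\{f:\ p[f<d/2]>0\}$ satisfies $\rho_n(f)\le e^{-h(n)}$ for large $n$. By Baire's theorem, this inequality holds throughout some ball of $\mathcal F$, for all $n$ beyond a fixed time. We may take the center $f_0$ to have finitely many values.

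*A random perturbation.* Fix a large $n$. Divide $\mathcal X\setminus N$ into finitely many pieces of $\omega$-measure at most $\sigma$, on each of which $f_0$ is constant. Count $N$ as one more piece. For a piece on which $f_0=\theta$, put

$$m_t=\theta+(2d-\theta)\chi(t),\qquad \chi(t)=\min\{1,\ (4\log t/\log n-2)^+\}.$$

Thus $m_t=\theta$ for $t\le\sqrt n$, and $m_t=2d$ for $t\ge n^{3/4}$. With $a=8d/\log n$,

$$\sum_{s\le t}4d^2\big(\chi(s)-\chi(t)\big)^2\le a^2\sum_{s\le t}\log^2(t/s)\le2a^2t. \tag{16}$$

Define a random function $F$ independently on the pieces. With probability $1-1/n$ keep the value $\theta$. Otherwise use $m_t$, with $t$ uniform on $\{1,\dots,n\}$. The value on $N$ never changes.

The $\omega$-measure of the other pieces selected for change has mean at most $3/n$ and variance at most $3\sigma$. For large $n$, Chebyshev's inequality lets us choose $\sigma$ so small that $F$ leaves the ball with probability at most $e^{-h(n)}$. Then

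$$E\rho_n(F)\le2e^{-h(n)}. \tag{17}$$

*A change of measure.* Let $P^*$ be the law of the experiment in which observation number $s$ in the $i$th piece visited is $m_s+\xi_{i,s}$. Here $m_s$ belongs to that piece, and the $\xi_{i,s}$, for $i,s\le n$, are independent standard Gaussian variables.

Given a history of $n$ steps, let $t_i$ be the number of observations in piece $i$. Assign the value $v_i=2d$ to the piece containing $\hat x_n$, and the value $v_i=m_{t_i}$ to every other visited piece. At most $\sqrt n$ pieces have $t_i>\sqrt n$. So the prior probability that $F$ takes all the assigned values is at least

$$(1-1/n)^n\,n^{-2\sqrt n-2}.$$

Every such $F$ has $F(\hat x_n)=2d$. Keeping only these terms in the mixture likelihood gives

$$E\rho_n(F)\ge\tfrac14\,n^{-2\sqrt n-2}\,E^*e^{-H},\qquad H=\sum_i\sum_{s\le t_i}\Big[(m_s-v_i)\xi_{i,s}+\tfrac12(m_s-v_i)^2\Big]. \tag{18}$$

By (16), the variable $\sum_{s\le t}2d(\chi(s)-\chi(t))\xi_{i,s}$ exceeds $a^2t$ in absolute value with probability at most $2e^{-a^2t/4}$. A union bound shows that, with $P^*$-probability tending to $1$, this happens for no $i\le n$ and no $t\in(\sqrt n,n]$, and that all $|\xi_{i,s}|\le\log n$.

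On this event, each piece with $v_i=m_{t_i}$ contributes at most $2a^2t_i$ to $H$; its contribution is zero if $t_i\le\sqrt n$. Only the recommended piece can have $v_i\ne m_{t_i}$, and then $t_i<n^{3/4}$. Hence

$$H\le2a^2n+O(n^{3/4}\log n).$$

Comparing (17) and (18) gives $h(n)\le(128d^2+o(1))\,n/\log^2n$. Since $d$ was arbitrary, (iii) follows.

**End of Proof**

Consider a search density on $R^D$ and any solvable hypothesis that admits standard Gaussian noise. For regular $h$, Theorems 1 and 4 show that (7) is attainable exactly when (3) holds. All such hypotheses therefore have the same attainable pairs of rates. In particular, a loss of order $\log^2n$ is compatible with every regular error exponent $h(n)=o(\log^2n)$, and with no exponent of order $\log^2 n$ or larger.

These conclusions concern each fixed box. Stronger assumptions on the noise may still shorten the wait before (7) takes hold, and we make no claim that the rule built in §3.1 is practical.

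## ACKNOWLEDGMENTS

Several tools are borrowed. Lemma 1 adapts the locking-sequence argument of Blum and Blum (1975) from inductive inference. Hiding a change of mean in a rare event is the device of Bahadur and Savage (1956), which Glynn and Juneja (2015) use to limit confidence guarantees for finitely many systems. Requiring several independent estimates to agree, as in Corollary 1, is the principle behind the confidence intervals studied by Kuchibhotla, Balakrishnan and Wasserman (2023). The moving thresholds of COIN come from Grossman and Moshkovitz (2020). Their analysis by exponential moments, and the drifting alternative in Theorem 4(iii), follow Gong and Sellke (2023). Inequality (15) is the change-of-measure method of Lai and Robbins (1985).

## REFERENCES

Andradóttir, S. 2006. Simulation optimization with countably infinite feasible regions: Efficiency and convergence. *ACM Trans. Modeling and Computer Simulation* 16:357–374.

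Ashutosh, K., J. Nair, A. Kagrecha, and K. Jagannathan. 2021. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. *Proc. AISTATS*.

Bahadur, R. R. and L. J. Savage. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Math. Statist.* 27:1115–1122.

Blum, L. and M. Blum. 1975. Toward a mathematical theory of inductive inference. *Information and Control* 28:125–155.

Bubeck, S., R. Munos, and G. Stoltz. 2011. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science* 412:1832–1852.

de Heide, R., J. Cheshire, P. Ménard, and A. Carpentier. 2021. Bandits with many optimal arms. *Advances in Neural Information Processing Systems* 34.

Devroye, L. P. 1976. On the convergence of statistical search. *IEEE Trans. Systems, Man, and Cybernetics* SMC-6:46–56.

Devroye, L. P. 1978. Progressive global random search of continuous functions. *Math. Programming* 15:330–342.

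Devroye, L. and A. Krzyżak. 2002. Random search under additive noise. In *Modeling Uncertainty*, ed. M. Dror, P. L'Ecuyer, and F. Szidarovszky. Kluwer, Boston.

Glynn, P. and S. Juneja. 2015. Selecting the best system and multi-armed bandits. arXiv:1507.04564.

Gong, X.-Y. and M. Sellke. 2023. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

Grossman, O. and D. Moshkovitz. 2020. Amplification and derandomization without slowdown. *SIAM J. Computing* 49:959–998.

Hanneke, S. and K. Wang. 2025. A complete characterization of learnability for stochastic noisy bandits. *Proc. Algorithmic Learning Theory*.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman. 2023. Median regularity and honest inference. *Biometrika* 110:831–838.

Lai, T. L. and H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Math.* 6:4–22.

Lai, T. L. and S. Yakowitz. 1995. Machine learning and nonparametric bandit theory. *IEEE Trans. Automatic Control* 40:1199–1209.

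Yakowitz, S. 1992. Automatic learning: Theorems for concurrent simulation and optimization. In *Proceedings of the 1992 Winter Simulation Conference*, ed. J. J. Swain, D. Goldsman, R. C. Crain, and J. R. Wilson.

Yakowitz, S. and L. Fisher. 1973. On sequential search for the maximum of an unknown function. *J. Math. Anal. Appl.* 41:234–259.

Yakowitz, S. and W. Lowe. 1991. Nonparametric bandit methods. *Annals of Operations Research* 28:297–312.
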